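# HOW THE BAYES ESTIMATE AGES IN GAMMA-DIRICHLET SHOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the cumulative damage model, the life distribution has increasing hazard rate average (IHRA) for every shock rate and every damage distribution. Lo's Bayes estimate of the survival function, under independent gamma and Dirichlet priors, is never IHRA unless it is identically one. We determine what remains of the property. For any device that is never harmed by the omission of a shock, the estimate crosses each corresponding estimate for the maximum damage model at most once, and from above. The proof rests on an inequality of Kruskal–Katona type for the Pólya urn. If the gamma shape does not exceed the Dirichlet mass, the estimate is IHRA in logarithmic time, and this condition is sharp. For cumulative damage with a random threshold, the crossing property holds for all data exactly when the threshold is IHRA. For a fixed threshold and a true damage distribution with $F_0(x)\sim cx^\rho$ at zero, the hazard rate average in ordinary time turns downward near an explicit multiple of $T^{(1+\rho)/(1+2\rho)}$ as the observation time $T$ grows.

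## 1. INTRODUCTION AND SUMMARY

Shocks reach a device at the points of a Poisson process $N$ of rate $\lambda$. They cause independent damages $X_1,X_2,\dots$ with distribution $F$ on $[0,\infty)$. If $\bar P_k$ is the probability of surviving $k$ shocks, the survival function is

$$\bar H(t)=\sum_{k\ge0}\bar P_k\,e^{-\lambda t}(\lambda t)^k/k!.$$

In the cumulative damage model with threshold $y$ we have $\bar P_k=F^{*k}(y)$. In the maximum damage model we have $\bar P_k=F(y)^k$, so that $\bar H$ is exponential.

Esary, Marshall and Proschan (1973) proved that $F^{*k}(y)^{1/k}$ is nonincreasing in $k$ for every $F$. They deduced that the cumulative damage model is IHRA, which means that $-t^{-1}\log\bar H(t)$ is nondecreasing. Marshall and Shaked (1979) extended this to coherent systems, and Ross (1981) to symmetric nondecreasing damage functions. These results assume independent damages.

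Lo (1979) gives $\lambda$ a gamma prior with shape $\gamma$ and rate $\theta$. He gives $F$ an independent Dirichlet prior (Ferguson, 1973) with parameter $\alpha$, whose total mass we call $a$. After observation up to time $T$ the posterior has the same form, with parameters

$$\gamma_T=\gamma+N(T),\qquad \theta_T=\theta+T,\qquad \alpha_T=\alpha+\sum_{i\le N(T)}\delta_{X_i}.$$

He then computes the posterior mean $\hat H$ of $\bar H$, which is also the predictive survival function of a new device.

Since $\hat H(t)\ge(1+t/\theta_T)^{-\gamma_T}$, the hazard rate average of $\hat H$ tends to zero. Thus the statistician is certain that the device is IHRA, yet cannot apply the IHRA bounds to the estimate. We ask: *does Lo's estimate obey an ageing law of its own, valid for all data?*

It is well known that mixing destroys ageing properties. Bayesian notions of ageing have therefore been based on the joint law of several lifetimes; see Barlow and Mendel (1992) and Nappo and Spizzichino (2019). Our question concerns the single curve $\hat H$, and we know of no earlier treatment of it.

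Write $(b)_k=b(b+1)\cdots(b+k-1)$, and express the estimate of $\bar P_k$ as $(b_k)_k/(a+N(T))_k$. In the maximum damage model $b_k$ is constant. Theorem 2.1 shows that $b_k$ is nonincreasing for every device that survives all subsequences of any sequence of shocks it survives. Neither additivity nor symmetry is needed. The classical inequality is the limiting case of infinite Dirichlet mass.

Theorem 2.2 turns this into a single crossing property for $\hat H$. Theorem 2.3 shows that $\hat H$ is IHRA on the clock $\log(1+t/\theta_T)$ when $\gamma\le a$, and that this can fail when $\gamma>a$. Sampling does not change $\gamma-a$, so the prior alone decides between the two cases. Section 3 finds how long the estimate continues to age in ordinary time. Section 4 treats Lo's models, sharp bounds and random thresholds.

When $\alpha$ is counting measure on a finite set and survival depends only on the multiset of damages, Theorem 2.1 is the real-variable form of a theorem of Macaulay (1927); see Björner, Frankl and Stanley (1987). Here $\alpha$ is an arbitrary finite measure, and survival may depend on the order of the shocks and on chance. Our induction follows the scheme by which Keevash (2008) proves Lovász's form of the Kruskal–Katona theorem, with the urn identity (A.2) replacing his counting bound. The sign change arguments are the standard ones used by Esary, Marshall and Proschan.

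## 2. THE BAYES ESTIMATES AND THEIR AGEING

In this section $\gamma,\theta,\alpha$ denote the current parameters, prior or posterior, and $a$ is the mass of $\alpha$.

Attach to the shocks independent uniform variables $U_i$, independent of everything else. They represent any further randomness in the effect of a shock. Put $\xi_i=(X_i,U_i)\in\Xi=[0,\infty)\times[0,1]$.

**Definition:** A *monotone device* is a sequence of Borel sets $S_k\subset\Xi^k$, $k\ge1$, such that deleting any one coordinate of a point of $S_{k+1}$ gives a point of $S_k$. The device survives $k$ shocks if $(\xi_1,\dots,\xi_k)\in S_k$.

The cumulative and maximum damage models are monotone devices. Define the urn measure on $\Xi^k$ by

$$M_k^\alpha(d\xi_1\cdots d\xi_k)=\prod_{i=1}^k\Big(\alpha+\sum_{j<i}\delta_{x_j}\Big)(dx_i)\,du_i .$$

By Blackwell and MacQueen (1973), the Bayes estimate of $\bar P_k$ is $\hat P_k=M_k^\alpha(S_k)/(a)_k$, with $\hat P_0=1$. Integrating out $\lambda$ gives

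$$\hat H(t)=(1-z)^\gamma\sum_{k\ge0}\frac{(\gamma)_k}{k!}\hat P_kz^k,\qquad z=\frac t{\theta+t}.\tag{2.1}$$

For $k\ge1$, let $b_k$ be the unique number in $[0,a]$ with $\hat P_k=(b_k)_k/(a)_k$.

**Theorem 2.1:** *For every finite measure $\alpha\neq0$ and every monotone device, $b_1\ge b_2\ge b_3\ge\cdots$.*

**Proof:** We show by induction on $k$, for all $\alpha$ and all monotone devices at once, that for $b\ge0$

$$M_k^\alpha(S_k)=(b)_k\quad\text{implies}\quad M_{k+1}^\alpha(S_{k+1})\le(b+k)(b)_k .\tag{2.2}$$

Let $k=1$, and let $p(x)$ be the Lebesgue measure of $\{u:(x,u)\in S_1\}$. Then $b=\int p\,d\alpha$. Since $S_2\subset S_1\times S_1$,

$$M_2^\alpha(S_2)\le b^2+\int p^2\,d\alpha\le b^2+b.\tag{2.3}$$

Let $k\ge2$. For $\xi=(x,u)$ put $S_j^\xi=\{\omega\in\Xi^j:(\xi,\omega)\in S_{j+1}\}$. These sets form a monotone device, and $S_j^\xi\subset S_j$. Define

$$d(\xi)=M_{k-1}^{\alpha+\delta_x}(S_{k-1}^\xi),\qquad e(\xi)=M_k^{\alpha+\delta_x}(S_k^\xi).$$

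By the definition of the urn measure, the integrals of $d$ and $e$ against $\alpha(dx)\,du$ are $(b)_k$ and $M_{k+1}^\alpha(S_{k+1})$. It therefore suffices to prove that $e(\xi)\le(b+k)d(\xi)$ for every $\xi$.

Suppose first that $d(\xi)<(b+1)_{k-1}$. Then $d(\xi)=(c)_{k-1}$ for some $0\le c<b+1$. The induction hypothesis, applied to $S^\xi$ and $\alpha+\delta_x$, gives

$$e(\xi)\le(c+k-1)\,d(\xi)\le(b+k)\,d(\xi).$$

Suppose next that $d(\xi)\ge(b+1)_{k-1}$. Apply identity (A.2) of the Appendix to the indicator of $S_k^\xi$. The first term on its right side is $M_k^\alpha(S_k^\xi)\le M_k^\alpha(S_k)=(b)_k$. Each of the other $k$ terms is at most $d(\xi)$, because a sequence that lies in $S_k^\xi$ after one insertion must itself lie in $S_{k-1}^\xi$. Hence

$$e(\xi)\le(b)_k+k\,d(\xi)=b\,(b+1)_{k-1}+k\,d(\xi)\le(b+k)\,d(\xi).$$

This proves (2.2). ||

For $0\le b\le a$ put

$$K_b(t)=(1-z)^\gamma\sum_{k\ge0}\frac{(\gamma)_k(b)_k}{k!\,(a)_k}z^k.\tag{2.4}$$

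This is Lo's estimate in the maximum damage model when $\alpha([0,y])=b$. For $t>0$ it increases continuously and strictly with $b$, from $(1-z)^\gamma$ to $1$. So there is a unique $b(t)\in[0,a]$ with

$$\hat H(t)=K_{b(t)}(t).$$

The curves $K_b$ will take the place of the exponentials. The next lemma passes from $k$ to $t$.

**Lemma 2.1:** *Let $c_1,c_2,\dots$ be a monotone, nonconstant sequence in $[0,\bar c]$. Let $w_k>0$ satisfy $\sum w_k(\bar c)_kz^k<\infty$ for $0<z<1$. Define $c(z)\in[0,\bar c]$ by*

$$\sum_{k\ge1}w_k\{(c_k)_k-(c(z))_k\}z^k=0.$$

*Then $c(z)$ is strictly monotone on $(0,1)$, in the same direction as the sequence.*

**Proof:** Suppose that the sequence is nonincreasing. Fix $z_0$ and put $D_k=w_k\{(c_k)_k-(c(z_0))_k\}$. The $D_k$ are not all zero, and $\sum D_kz_0^k=0$. So there is an $m$ with $D_k\ge0$ for $k\le m$ and $D_k<0$ for $k>m$. For $z>z_0$,

$$\sum D_kz^k<(z/z_0)^m\sum D_kz_0^k=0,$$

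and therefore $c(z)<c(z_0)$. For a nondecreasing sequence, reverse the signs. ||

**Theorem 2.2:** *For every monotone device, $b(t)$ is nonincreasing. Thus for each $b\in[0,a]$, $\hat H-K_b$ changes sign at most once, and only from positive to negative.*

*Moreover, $b(t)$ is strictly decreasing unless there is a Borel set $B$ such that $S_k=(B\times[0,1])^k$ up to an $M_k^\alpha$-null set for every $k$. In that case $\hat H=K_{\alpha(B)}$.*

**Proof:** If the $b_k$ are not all equal, apply Theorem 2.1 and Lemma 2.1 with $w_k=(\gamma)_k/\{k!(a)_k\}$ and $\bar c=a$.

If $b_k=b$ for all $k$, then $\hat H=K_b$ and equality holds in (2.3). Hence $p\in\{0,1\}$ almost everywhere. Put $B=\{p=1\}$, so that $\alpha(B)=b$. The marginals of $M_k^\alpha$ are multiples of $\alpha(dx)\,du$, so $S_1^k$ agrees almost everywhere with $(B\times[0,1])^k$, which has measure $(b)_k$. The subset $S_k$ of $S_1^k$ has the same measure, and so it agrees with this set too. ||

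We now look for a clock on which the IHRA property itself holds. Put

$$\ell(t)=\log(1+t/\theta)=-\log(1-z).$$

We shall use the following theorem of Birnbaum, Esary and Marshall (1966): every IHRA distribution is a weak limit of life distributions of coherent systems with independent exponential components.

**Theorem 2.3:**

(i) *If $\gamma\le a$, then $-\log\hat H(t)/\ell(t)$ is nondecreasing for every monotone device.*

(ii) *If $\gamma>a$ and $0<b<a$, then $-\log K_b(t)/\ell(t)$ is strictly decreasing. So the conclusion of (i) fails for a maximum damage model, provided that $\alpha$ is not concentrated at one point.*

(iii) *Fix $\theta$. For every IHRA survival function $\bar L$, the function $\bar L(\ell(t))$ is a weak limit of Bayes estimates for monotone devices, with $\alpha$ varying and $\gamma=a$.*

**Proof:** Define $r_k\in[0,\gamma]$ by $(r_k)_k=(\gamma)_k\hat P_k$. Define $r(z)$ by the equation in Lemma 2.1, with $w_k=1/k!$ and $\bar c=\gamma$. Then (2.1) becomes $\hat H=(1-z)^{\gamma-r(z)}$, so that

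$$-\log\hat H(t)/\ell(t)=\gamma-r(z).$$

For (i) and (ii) it is thus enough to find the direction in which $r_k$ moves.

If $\hat P_k=0$, then $r_k=r_{k+1}=0$. Otherwise put $b=b_k>0$ and $r=r_k>0$, and consider the affine function

$$q(j)=(\gamma+j)(b+j)-(a+j)(r+j).$$

Since $(\gamma)_k(b)_k=(a)_k(r)_k$, the numbers $q(0),\dots,q(k-1)$ are neither all positive nor all negative. So $q$ has a zero in $[0,k-1]$. Also

$$q(-a)=(a-\gamma)(a-b).$$

In case (i), $q(-a)\ge0$, and hence $q(k)\le0$. Together with Theorem 2.1 this gives

$$(r_{k+1})_{k+1}\le\frac{(\gamma)_{k+1}(b)_{k+1}}{(a)_{k+1}}\le(r)_{k+1},$$

so $r_{k+1}\le r_k$. In case (ii) the first of these inequalities is an equality. Now $q(-a)<0$, so $q(k)>0$ and the second is strictly reversed. Thus $r_{k+1}>r_k$. Lemma 2.1 completes both parts.

For (iii), take a coherent system with independent exponential components of rates $c_1,\dots,c_m$. Let $\alpha=\sum c_j\delta_j$ and $\gamma=a$, and let a shock of size $j$ destroy component $j$. This defines a monotone device. The rates $\lambda F(\{j\})$ are independent gamma variables with shapes $c_j$ and rate $\theta$. Under the predictive law the component lives are therefore independent, with survival functions $e^{-c_j\ell(t)}$. So $\hat H(t)$ is the survival function of the given system evaluated at $\ell(t)$. The theorem quoted above finishes the proof. ||

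## 3. LIMITING BEHAVIOR

We return to fixed prior parameters $\gamma,\theta,\alpha$ and write $a_T=a+N(T)$. Consider the cumulative damage model with threshold $y>0$. Let the data come from $(\lambda_0,F_0)$, where $\lambda_0>0$ and

$$F_0(x)\sim cx^\rho\quad\text{as }x\downarrow0,\qquad c,\rho>0.\tag{3.1}$$

Let $R_T(t)=-t^{-1}\log\hat H_T(t)$ be the hazard rate average of the estimate at time $T$. Put

$$\beta=\frac1{1+\rho},\qquad C=c\,\Gamma(1+\rho),\qquad D=(\rho Cy^\rho)^\beta,\qquad t_T=\frac{(2D\lambda_0T)^{1/(2-\beta)}}{\lambda_0}.$$

**Theorem 3.1:** *Assume (3.1). Almost surely, for every $\epsilon\in(0,1)$ and all sufficiently large $T$, the function $R_T$ is strictly increasing on $[\epsilon,(1-\epsilon)t_T]$ and strictly decreasing on $[(1+\epsilon)t_T,\infty)$.*

The exponent $1/(2-\beta)$ equals $(1+\rho)/(1+2\rho)$. For example, if $F_0$ has a density with $f_0(0+)=c\in(0,\infty)$, then

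$$\lambda_0t_T=(4cy)^{1/3}(\lambda_0T)^{2/3}.$$

The turning point does not depend on the prior to first order. We make no claim about the interval $(0,\epsilon)$.

We need some notation for the proof. Write $n=N(T)$, and let $F_n$ be the empirical distribution of the damages. With $z=t/(\theta_T+t)$ and $\ell=-\log(1-z)$, put

$$\phi_T(z)=\log\sum_{k\ge0}\frac{(\gamma_T)_k}{k!}\hat P_kz^k,\qquad \kappa_T(z)=z\phi_T'(z)\ge0.$$

Since $-\log\hat H_T=\gamma_T\ell-\phi_T$ and $t\,dz/dt=z(1-z)$,

$$t^2R_T'(t)=\phi_T(z)-(1-z)\kappa_T(z)-\gamma_T(\ell-z).\tag{3.2}$$

Let $\Delta=|\gamma-a|$. Then

$$1-\Delta/n\le\frac{\gamma_T+j}{a_T+j}\le1+\Delta/n,\qquad j\ge0.\tag{3.3}$$

**Lemma 3.1:** *Assume (3.1). Almost surely, along every sequence with $T\to\infty$, $z\to0$ and $w=nz\to\infty$,*

$$\phi_T(z)\sim(1+1/\rho)Dw^\beta,\qquad \kappa_T(z)\sim Dw^\beta/\rho.$$

**Proof:** Let $L$ and $L_n$ be the Laplace transforms of $F_0$ and $F_n$. By (3.1), $L(s)\sim Cs^{-\rho}$ as $s\to\infty$. For $0<\eta<1$, Chernoff's bound for variables in $[0,1]$ gives

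$$P\{|L_n(s)/L(s)-1|>\eta\}\le2\exp\{-\eta^2nL(s)/3\}.$$

Fix $\beta'\in(\beta,1/\rho)$ and sum this bound over $n$ and over the positive integers $s\le n^{\beta'}$. By the Borel–Cantelli lemma, almost surely $L_n(s)/L(s)\to1$ uniformly over these integers. Since $L_n$ is monotone and $w\le n$, it follows that on this event

$$w^{1-\beta}L_n(vw^\beta)\to Cv^{-\rho}\qquad\text{for every }v>0.\tag{3.4}$$

For the upper bound put $z'=(1+\Delta/n)z$. Bound the indicator of $\{\sum x_i\le y\}$ by $\exp\{s(y-\sum x_i)\}$. Then (3.3) and (A.3) give

$$\phi_T(z)\le sy-\int\log(1-z'e^{-sx})\,\alpha_T(dx)\le sy+\frac{z'}{1-z'}\{a+nL_n(s)\}.$$

Take $s=v_0w^\beta$, where $v_0=(\rho C/y)^\beta$. By (3.4),

$$\limsup w^{-\beta}\phi_T(z)\le v_0y+Cv_0^{-\rho}=(1+1/\rho)D.$$

For the lower bound take $v>v_0$, $s=vw^\beta$ and $w'=(1-\Delta/n)w$. Let $W$ be compound Poisson with Lévy measure $w'e^{-sx}F_n(dx)$. The measure $M_k^{\alpha_T}$ dominates the $k$-fold product of $nF_n(dx)\,du$. Hence

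$$e^{\phi_T(z)}\ge\sum_{k\ge0}\frac{w'^k}{k!}F_n^{*k}(y)=e^{w'L_n(s)}\,E\{e^{sW};\,W\le y\}.$$

By (3.4), for $|h|<v$,

$$w^{-\beta}\log E\exp(hw^\beta W)\to C\{(v-h)^{-\rho}-v^{-\rho}\}.$$

The derivative of the limit at $h=0$ is $y_v=\rho Cv^{-\rho-1}<y$. Markov's inequality, with small $h$ of either sign, shows that $W\to y_v$ in probability. Consequently

$$\liminf w^{-\beta}\phi_T(z)\ge Cv^{-\rho}+vy_v.$$

Letting $v\downarrow v_0$ proves the first assertion.

It follows that the convex functions $h\mapsto w^{-\beta}\phi_T(ze^h)$ converge pointwise to $(1+1/\rho)De^{\beta h}$. Their derivatives at zero then converge to $D/\rho$, which is the second assertion. ||

**Proof of Theorem 3.1:** We work on the event where Lemma 3.1 holds, $n/T\to\lambda_0$, and $F_n\to F_0$ uniformly. Choose $A\ge2$ with $A^{2-\beta}>1+1/\rho$. By passing to subsequences, the range $[\epsilon,At_T]$ reduces to the first two cases below.

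*(1) $t$ tends to a finite positive limit.* Put $p_k=F_0^{*k}(y)$ and $\Phi(w)=\sum p_kw^k/k!$. We have $\hat P_k\to p_k$, because

$$|\hat P_k-p_k|\le1-n^k/(a_T)_k+k\sup_x|F_n(x)-F_0(x)|.$$

Also $e^{\phi_T(w/n)}\le(1-w/n)^{-\gamma_T}$, which stays bounded for each fixed $w$. So the power series $e^{\phi_T(w/n)}$ and their derivatives converge locally uniformly to $\Phi$ and $\Phi'$. By (3.2), with $w=\lambda_0\lim t$,

$$t^2R_T'(t)\to\log\Phi(w)-w\Phi'(w)/\Phi(w).$$

To see that this limit is positive, put $r=w^{-1}\log\Phi(w)>0$. The sequence $p_k^{1/k}$ is nonincreasing by the inequality of Esary, Marshall and Proschan. It tends to zero because $p_k\le e^{sy}L(s)^k$ for all $s>0$. So for some $m$ we have $p_k\ge r^k$ for $k\le m$ and $p_k<r^k$ for $k>m$. Since $\sum(p_k-r^k)w^k/k!=0$,

$$w\Phi'(w)-\Phi(w)\log\Phi(w)=\sum_k(k-m)(p_k-r^k)\frac{w^k}{k!}<0.$$

*(2) $t\to\infty$ and $t\le At_T$.* Here $z\to0$, $w=nz\sim\lambda_0t$ and $\gamma_T(\ell-z)\sim w^2/(2\lambda_0T)$. Lemma 3.1 and (3.2) give

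$$t^2R_T'(t)=Dw^\beta\{1-(t/t_T)^{2-\beta}+o(1)\}.$$

This has the required sign when $|t/t_T-1|\ge\epsilon$.

*(3) $t\ge At_T$.* For $0\le b\le a_T$ and $j\ge0$,

$$(1-\Delta/n)\,b\le\frac{(\gamma_T+j)(b+j)}{a_T+j}\le b+\Delta+j.$$

Inserting this in (2.4), with the posterior parameters, we obtain

$$(1-\Delta/n)\,b(t)\,z\le\phi_T(z)\le\{b(t)+\Delta\}\,\ell.\tag{3.5}$$

Let $z_0$ correspond to $t_0=At_T$. By Lemma 3.1,

$$\frac{\phi_T(z_0)}{\gamma_Tz_0^2/2}\to\frac{1+1/\rho}{A^{2-\beta}}<1.$$

Since $\gamma_Tz_0\to\infty$, the first inequality in (3.5) gives $b(t_0)+\Delta<\gamma_Tz_0/2$ for large $T$. For $t\ge t_0$, Theorem 2.2 gives $b(t)\le b(t_0)$. Comparison of power series shows that $\ell\ge z/(1-z/2)$, that is, $\ell-z\ge z\ell/2$. So (3.2) and (3.5) yield

$$t^2R_T'(t)\le\{b(t_0)+\Delta-\gamma_Tz_0/2\}\,\ell<0$$

for all $t\ge t_0$. ||

## 4. APPLICATIONS

Again $\gamma,\theta,\alpha$ denote the current parameters. The following are monotone devices. The case numbers are Lo's.

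**Case (1):** Cumulative damage, with $S_k=\{x_1+\dots+x_k\le y\}$.

**Cases (2a) and (2b):** Thresholds $y_1\ge y_2\ge\cdots$, with $S_k=\{x_i\le y_i\text{ for }i\le k\}$. Deleting a shock moves each later shock to a threshold that is at least as high.

**Case (2a′):** Independent thresholds with any common distribution $G$, with $S_k=\{x_i\le G^{-1}(u_i)\text{ for }i\le k\}$.

**Systems:** A coherent system of monotone devices exposed to the same shocks is monotone. So is a coherent system of $m$ such devices exposed to separate streams that are independent given a common $(\lambda,F)$. To see this, merge the streams, let $U_i$ also select the component that is hit, and replace $\theta$ by $\theta/m$. This covers the dependence between components that is caused by the shared unknown parameters.

In each case Theorem 2.1 bounds the uncomputed terms of Lo's series by the last computed one:

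$$\hat P_j\le(b_k)_j/(a)_j,\qquad j\ge k.$$

Likewise, one value of $\hat H$ bounds the whole curve. If $\hat H(t_0)=K_b(t_0)$ for some $t_0>0$, then $\hat H\ge K_b$ on $[0,t_0]$ and $\hat H\le K_b$ on $[t_0,\infty)$. For given $\gamma,\theta,a$, these bounds cannot be improved even in Case (1). They are attained when $\alpha$ puts mass $b$ at zero and the rest above $y$.

An IHRA distribution has coefficient of variation at most one. The next result is the corresponding bound for the predictive life.

**Corollary 4.1:** *Let $\gamma,a>2$. Let $m_1<\infty$ and $m_2$ be the first two moments of the predictive life of a monotone device, and put*

$$\nu=1+\frac{\theta(a-1)}{(\gamma-1)m_1}.$$

*If $\nu>2$, then*

$$\frac{m_2}{m_1^2}\le2\,\frac{(\gamma-1)(a-2)(\nu-1)}{(\gamma-2)(a-1)(\nu-2)},$$

*with equality in the maximum damage model. When $\gamma=a$, the bound is $2/(1-m_1/\theta)$.*

**Proof:** Since $\hat H\ge K_0$, we have $m_1\ge\theta/(\gamma-1)$ and so $\nu\le a$. Put $b=a-\nu$. Then $K_b(t)=Ee^{-\lambda Vt}$, where $V$ is beta$(\nu,b)$ and independent of $\lambda$, with $V=1$ if $b=0$. The $j$th moment of this life distribution is $j!\,E\lambda^{-j}\,EV^{-j}$. For $j=1$ it equals $m_1$, and for $j=2$ it equals $m_1^2$ times the stated bound.

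The function $\hat H-K_b$ has integral zero. Unless it vanishes identically, Theorem 2.2 shows that it changes sign at a single point $t_0$, from positive to negative. Hence

$$\int_0^\infty t(\hat H-K_b)\,dt=\int_0^\infty(t-t_0)(\hat H-K_b)\,dt\le0.\qquad||$$

### 4.1 Cumulative Damage with a Random Threshold

In Lo's Case (1′), $\bar P_k=P\{X_1+\dots+X_k\le Y\}$, where the threshold $Y$ is independent of the shocks and has a known distribution $G$ on $(0,\infty)$. One draw of $Y$ serves for all the shocks, so the definition of a monotone device does not apply directly. For known $(\lambda,F)$, Esary, Marshall and Proschan show that an IHR threshold gives an IHRA life for all $F$, and that an IHRA threshold is necessary for this. For the Bayes estimate we obtain a necessary and sufficient condition.

**Theorem 4.1:** *Fix any gamma-Dirichlet prior. In Case (1′) the following are equivalent:*

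(i) *$G$ is IHRA;*

(ii) *$b_k$ is nonincreasing for every data set;*

(iii) *$b(t)$ is nonincreasing for every data set.*

*Under these conditions, Theorem 2.3(i) and the inequality of Corollary 4.1 also hold in Case (1′).*

**Proof:** Assume (i). Suppose first that $Y$ is the life of a coherent system with independent exponential components of rates $c_j$. Represent the component lives as the first points of independent Poisson processes on the damage axis. The damages cut this axis into consecutive intervals of lengths $X_1,X_2,\dots$. Given the damages, process $j$ has a point in interval $i$ with probability $1-e^{-c_jX_i}$, independently over $i$ and $j$.

So $\bar P_k$ is unchanged if we let a shock of size $x$ destroy each component $j$ independently with probability $1-e^{-c_jx}$, and let the device fail when the system does. These choices can be generated from $U_i$. The resulting device is monotone, and Theorem 2.1 gives (ii).

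For a general IHRA threshold, the theorem of Birnbaum, Esary and Marshall provides system lives $Y_m$ whose Lévy distances from $Y$ are less than numbers $\epsilon_m\downarrow0$. To allow for atoms of $G$, put $Y_m'=(1+\sqrt{\epsilon_m})Y_m$, which is again such a system life. For $s>0$ and $s_m=s/(1+\sqrt{\epsilon_m})$,

$$P\{Y\ge s_m+\epsilon_m\}-\epsilon_m\le P\{Y_m'\ge s\}\le P\{Y\ge s_m-\epsilon_m\}+\epsilon_m.$$

Both $s_m\pm\epsilon_m$ tend to $s$ from the left. Hence $P\{Y_m'\ge s\}\to P\{Y\ge s\}$ for every $s>0$, and trivially for $s=0$. By dominated convergence each $\hat P_k$, and so each $b_k$, converges. This proves (ii).

Lemma 2.1 shows that (ii) implies (iii). The proofs of Theorem 2.3(i) and Corollary 4.1 used the device only through (ii) and (iii), so the last assertion follows as well.

Assume (iii). Fix $x>0$, take $n$ damages equal to $x$ observed in time $T=nx$, and let $n\to\infty$. Then $\hat P_k\to P\{Y\ge kx\}$. The negative binomial weights in (2.1) converge in total variation to the law of a Poisson variable $Q$ with mean $t/x$. Thus

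$$\hat H_T(t)\to J_x(t)=P\{Y\ge xQ\},$$

where $Q$ is independent of $Y$. In the same way $K_{va_T}(t)\to e^{-(1-v)t/x}$ for $v\in[0,1]$. This convergence is uniform in $v$, since the functions are monotone in $v$ and the limit is continuous. It follows that

$$b(t)/a_T\to1+(x/t)\log J_x(t),$$

and so $J_x(t)^{1/t}$ is nonincreasing. As $x\downarrow0$, $J_x(t)\to1-G(t)$ at every continuity point of $G$. By right continuity, $G$ is IHRA. ||

Two examples show the limits of these results.

First, Lo's remaining Case (2b′) is the maximum damage model with a single random threshold $Y$, and it is not covered. If $B=\alpha([0,Y])$ is nondegenerate, then $(b_2)_2=EB(B+1)>(EB)_2=(b_1)_2$, so that $b_2>b_1$.

Second, single crossing fails for general priors on $F$. Let $F=0.99\,\delta_0+0.01\,\delta_2$ with prior probability $0.9$, and let $F=\delta_1$ otherwise. Then

$$EF^{*k}(2)-EF(1)^k=0.009\,k\,(0.99)^{k-1}-0.1\cdot1_{\{k\ge3\}}.$$

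This is positive at $k=1$, negative at $k=3$ and positive at $k=100$. Theorem 2.1 excludes such a pattern under every Dirichlet prior.

## REFERENCES

Barlow, R. E. and M. B. Mendel (1992), "De Finetti-Type Representations for Life Distributions," *Journal of the American Statistical Association*, Vol. 87, pp. 1116–1122.

Birnbaum, Z. W., J. D. Esary and A. W. Marshall (1966), "A Stochastic Characterization of Wear-Out for Components and Systems," *Annals of Mathematical Statistics*, Vol. 37, pp. 816–825.

Björner, A., P. Frankl and R. Stanley (1987), "The Number of Faces of Balanced Cohen–Macaulay Complexes and a Generalized Macaulay Theorem," *Combinatorica*, Vol. 7, pp. 23–34.

Blackwell, D. and J. B. MacQueen (1973), "Ferguson Distributions via Pólya Urn Schemes," *Annals of Statistics*, Vol. 1, pp. 353–355.

Esary, J. D., A. W. Marshall and F. Proschan (1973), "Shock Models and Wear Processes," *Annals of Probability*, Vol. 1, pp. 627–649.

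Ferguson, T. S. (1973), "A Bayesian Analysis of Some Nonparametric Problems," *Annals of Statistics*, Vol. 1, pp. 209–230.

Keevash, P. (2008), "Shadows and Intersections: Stability and New Proofs," *Advances in Mathematics*, Vol. 218, pp. 1685–1703; arXiv:0806.2023.

Lo, A. Y. (1979), "Bayesian Nonparametric Statistical Inference for Shock Models and Wear Processes," Report ORC 79-18, Operations Research Center, University of California, Berkeley.

Macaulay, F. S. (1927), "Some Properties of Enumeration in the Theory of Modular Systems," *Proceedings of the London Mathematical Society*, Vol. 26, pp. 531–555.

Marshall, A. W. and M. Shaked (1979), "Multivariate Shock Models for Distributions with Increasing Hazard Rate Average," *Annals of Probability*, Vol. 7, pp. 343–358.

Nappo, G. and F. L. Spizzichino (2019), "Revisiting Relations between Stochastic Ageing and Dependence for Exchangeable Lifetimes with an Extension for the IFRA/DFRA Property," arXiv:1905.10326.

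Ross, S. M. (1981), "Generalized Poisson Shock Models," *Annals of Probability*, Vol. 9, pp. 896–898.

## APPENDIX

Let $\mu$ be a gamma random measure with shape $\alpha$ and unit scale. Its values on disjoint sets $B$ are independent gamma variables with shapes $\alpha(B)$. For $\omega\in\Xi^{k-1}$, let $I_j(\xi,\omega)\in\Xi^k$ be the sequence obtained by inserting $\xi$ in position $j$. Let $M_0^\alpha$ be unit mass on the empty sequence.

**Proposition 1:** *Let $f$ be bounded and measurable on $\Xi^k$, $k\ge1$. For $x\ge0$, $s\ge0$ and $0\le z<1$,*

$$\int f\,dM_k^\alpha=E\int f\,d(\mu\otimes du)^{\otimes k},\tag{A.1}$$

$$\int f\,dM_k^{\alpha+\delta_x}=\int f\,dM_k^\alpha+\sum_{j=1}^k\int_0^1\!\!\int f\big(I_j((x,u),\omega)\big)\,M_{k-1}^{\alpha+\delta_x}(d\omega)\,du,\tag{A.2}$$

$$\sum_{k\ge0}\frac{z^k}{k!}\int e^{-s(x_1+\dots+x_k)}\,dM_k^\alpha=\exp\Big\{-\int\log(1-ze^{-sx})\,\alpha(dx)\Big\}.\tag{A.3}$$

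**Proof:** The measure $\mu$ is the product of a Dirichlet process with parameter $\alpha$ and an independent gamma variable whose $k$th moment is $(a)_k$. The Blackwell–MacQueen formula then gives (A.1).

Let $\eta$ be a standard exponential variable independent of $\mu$. Then $\mu+\eta\delta_x$ is a gamma random measure with shape $\alpha+\delta_x$. Every polynomial $\psi$ satisfies $E\psi(\eta)=\psi(0)+E\psi'(\eta)$. Given $\mu$, apply this to

$$\psi(v)=\int f\,d\big((\mu+v\delta_x)\otimes du\big)^{\otimes k}.$$

The derivative has $k$ terms, and in the $j$th of them the $j$th factor is replaced by $\delta_x\otimes du$. Taking expectations and using (A.1) gives (A.2).

By (A.1), the left side of (A.3) equals $E\exp\{z\int e^{-sx}\mu(dx)\}$. The moment generating functional of the gamma random measure gives the right side. ||
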